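\documentclass[twoside,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title[Divergence of clipped Hamiltonian descent]{Divergence of clipped stochastic Hamiltonian descent at every constant step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic Hamiltonian descent with soft clipping never moves farther than its step size, and it is known to converge almost surely on $(L_0,L_1)$-smooth objectives when the step sizes satisfy the Robbins--Monro conditions. We ask whether clipping also makes some constant step size stable. We show that it does not, because of a resonance between the oscillation of the iterates and the grid traced out by the clipped steps. a) For every coercive polynomial of degree at least four on the line, and for a class of superquadratic objectives in any dimension, the method with additive Gaussian noise has no stationary distribution, whatever the step size and the friction. Its energy tends to infinity in probability, and almost surely for $\sum_i\cosh q_i$. The result also applies to unadjusted relativistic stochastic gradient Hamiltonian Monte Carlo. b) With exact gradients, friction $\gamma$ and an $L$-smooth objective, the step size limit for global convergence is $2\gamma/L$, and quadratics attain it. c) With exact gradients, growth of degree $m>2$ and step sizes of order $k^{-\theta}$, the critical exponent for global convergence is $\theta=(m-2)/(2m-2)$.
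\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
We are concerned with the problem
\begin{align*}
\min_{q\in\R^d}F(q),
\end{align*}
where the gradient of $F$ may grow faster than linearly and is observed with noise. Stochastic gradient descent can explode on such problems, since a long step may land at a point with an even larger gradient. Clipping prevents this by limiting the length of the step. For gradient descent on an $(L_0,L_1)$-smooth function, it yields a fixed choice of parameters that works from every initial point \citep{zhang_2020}.

\citet{williamson_stillfjord} combine clipping with momentum by discretizing a dissipative system with Hamiltonian $H(p,q)=F(q)+\varphi(p)$. If $\xi_k$ denotes the error in the $k$th gradient, their scheme is
\begin{align}\label{eq:scheme}
\begin{split}
p_{k+1}&=p_k-\alpha_k\bigl(\nabla F(q_k)+\xi_k\bigr)-\alpha_k\gamma\nabla\varphi(p_k),\\
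q_{k+1}&=q_k+\alpha_k\nabla\varphi(p_{k+1}),
\end{split}
\end{align}
with step sizes $\alpha_k$ and friction $\gamma>0$. Throughout, we use the soft clipping energy
\begin{align}\label{eq:phi}
\varphi(p)=\sqrt{1+|p|^2},
\end{align}
where $|\cdot|$ is the Euclidean norm. Then $|q_{k+1}-q_k|<\alpha_k$. The normalized and relativistic variants $\varphi(p)=c\sqrt{\epsilon+|p|^2}$ reduce to (\ref{eq:phi}) by rescaling.

Williamson and Stillfjord prove that (\ref{eq:scheme}) converges almost surely on coercive $(L_0,L_1)$-smooth objectives, under a mild condition on the critical values, if the noise has bounded variance and $\{\alpha_k\}\in\ell^2\setminus\ell^1$. Their argument uses both the clipping and the decay of the steps, and it is natural to ask which of the two provides the stability:
\begin{quote}
\emph{Does clipping make (\ref{eq:scheme}) stable for a small enough constant step size? If not, how fast must the step sizes decay?}
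\end{quote}
The first question also matters in sampling. With $\alpha_k=\alpha$ and $\xi_k\sim N(0,2\gamma\alpha^{-1}I)$, the scheme is the relativistic sampler of \citet{lu_2017}, whose speed limit was introduced to improve stability.

We find that the answer to the first question is no, already for the strongly convex function $F(q)=q^4+q^2$ on the line. We answer the second for exact gradients.

\subsection{Clipping, friction and resonance}\label{sec:heuristic}
The following informal picture guides the proofs. Let $d=1$ and $\alpha_k=1$. At high energy, $\varphi'(p)$ is close to $\operatorname{sign}(p)$, so the position walks back and forth on a translate of $\mathbb{Z}$. Each reversal of direction produces an energy error of order $|F'(q)|$. If $F$ is even and the grid is $\mathbb{Z}+\frac14$, these errors can all have the same sign. For example, take $F(q)=q^4/4$, drop noise and friction, and replace $\varphi'$ by the sign function. The orbit that starts at rest at $\frac14$ then turns at
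\begin{align*}
-\tfrac34,\quad \tfrac54,\quad -\tfrac74,\quad \tfrac94,\quad\dots
\end{align*}
The friction in (\ref{eq:scheme}) equals $\gamma(q_k-q_{k-1})$, so it telescopes. Its accumulated effect on the momentum is of order $\gamma|q|$, which is negligible compared with $|F'(q)|$ when $F$ is superquadratic. The noise enters the momentum, and reaches the position only through the saturated map $\varphi'$. It therefore hardly moves the grid. In this way clipping both creates the resonance and shields it from the noise.

\section{Contributions}
We prove three results on the global stability of (\ref{eq:scheme}). The precise hypotheses are in Section~\ref{sec:setting}.
\begin{itemize}
\item \emph{No constant step size is stable on steep objectives.} For all $\alpha,\gamma>0$, the expected number of visits to a bounded set during the first $k$ iterations is $O(\sqrt k)$ for superquadratic polynomial growth, and $O(1)$ for exponential growth. There is no stationary distribution, and the running average of $F(q_k)$ tends to infinity almost surely, from every initial point (Theorem~\ref{thm:main}). Among coercive polynomials on the line, exactly the quadratics admit a stationary distribution for some step size (Corollary~\ref{cor:polynomials}).
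\item \emph{The step size limit for $L$-smooth objectives is $2\gamma/L$.} Above it, the noiseless method has non-convergent orbits of arbitrarily large amplitude on a quadratic. Above $4\gamma/L$, it has unbounded ones (Theorem~\ref{thm:smooth}).
\item \emph{The critical decay exponent is $(m-2)/(2m-2)$} for the noiseless method on objectives that grow with degree $m>2$ (Theorem~\ref{thm:decay}).
\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is the first proof that a Langevin discretization with bounded position increments can lack an invariant probability measure at every step size on a strongly convex potential.

\section{Outline}
Section~\ref{sec:related} places the results in the literature. Section~\ref{sec:analysis} contains the assumptions, the theorems and the main steps of the argument, and Section~\ref{sec:conclusions} records what remains open. The proofs are in Appendix~\ref{app:analysis}, supported by two auxiliary lemmas in Appendix~\ref{app:auxiliary}.

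\section{Related works}\label{sec:related}
We first recall what is known about bounded velocities, and then two other sources of instability in explicit methods. The last subsection concerns the dynamical phenomenon on which our proofs are modelled.

\subsection{Hamiltonian dynamics with bounded velocity}
The closest works are \citet{williamson_stillfjord}, who treat decaying step sizes, and \citet{lu_2017}, who support the stability of their sampler by the bound on its increments and by experiments. \citet{stoltz_trstanova} prove convergence to the Gibbs measure for the continuous-time dynamics with general kinetic energies. They point out that an unadjusted discretization may be transient when $\nabla\varphi$ is not globally Lipschitz, and they add a Metropolis correction. For Metropolis-adjusted Hamiltonian Monte Carlo, \citet{livingstone_2019} relate stability to the growth of $\nabla\varphi\circ\nabla F$. In our case $\nabla\varphi$ is globally Lipschitz and $\nabla\varphi\circ\nabla F$ is bounded, so neither criterion detects the instability.

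\citet{maddison_2018} and \citet{franca_2020} use relativistic energies together with the friction $\gamma p$. That term does not saturate, and our negative results do not apply to it.

\subsection{Divergence of explicit schemes}
It is classical that the Euler scheme can be transient, or have diverging moments, when the drift is superlinear \citep{roberts_tweedie,mattingly_2002,hutzenthaler_2011}. The cause is a sequence of ever longer overshoots. Remedies include taming the gradient \citep{brosse_2019,wang_zhang_2026} and modifying the potential at infinity \citep{chen_2026}. The scheme (\ref{eq:scheme}) instead keeps the force and limits the velocity, which rules out such overshoots. Along the orbits that we construct for constant steps, the amplitude grows only like $\sqrt k$.

\subsection{Cycles of momentum algorithms}
For $\varphi(p)=|p|^2/2$, the scheme is the heavy ball method with learning rate $\alpha^2$ and momentum $1-\alpha\gamma$. The condition $\alpha<2\gamma/L$ is then the classical sufficient condition for convergence \citep{zavriev_kostyuk}. Our proof of sufficiency adapts the usual energy argument, and the new point is that clipping makes the condition sharp on quadratics. The heavy ball cycles of \citet{goujaud_2023} are built on non-quadratic objectives. \citet{itin_2026} studies nonlinear velocity maps with exponentially averaged momentum on quadratics. He determines the period-two orbits beyond the linear stability limit and observes large-amplitude cycles numerically. Our orbits also exist well inside the region of linear stability.

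\subsection{Fermi acceleration}
Resonant growth of energy is well known in non-smooth area-preserving systems, such as Fermi--Ulam models \citep{zharnitsky_1998,desimoi_dolgopyat} and the switching systems of \citet{arnold_zharnitsky}. The idea of looking for a resonant escaping orbit comes from this literature, where nested-interval constructions are also standard. That the kinetic energy $|p|$ confines an integrator to a grid was noted by \citet{nishimura_2020}. The scheme (\ref{eq:scheme}) has a smooth velocity map, friction and noise, and our main task is to show that the resonance survives all three with sufficient probability.

\section{Analysis}\label{sec:analysis}
Section~\ref{sec:overview} summarizes the argument, Section~\ref{sec:setting} lists the assumptions, and Section~\ref{sec:outline_of_proof} states the theorems together with the lemmas that lead to them.

\subsection{Brief overview}\label{sec:overview}
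The stochastic result is obtained in three steps.
\begin{enumerate}[label=\roman*)]
\item We compute the resonant orbit of Section~\ref{sec:heuristic} and show that its momentum stays far from zero, even at the turning points.
\item We show that the true iterates follow this orbit for $N$ passages if their limiting grid lies within $c/N$ of the resonant grid, and that this event has probability at least $c/N$. For exponential growth the tolerance does not shrink with $N$.
\item Since $N$ passages take about $N^2/2$ iterations, an excursion of length $k$ has probability at least $c/\sqrt k$. This is incompatible with a stationary distribution.
\end{enumerate}
The deterministic results combine an energy inequality with a shooting argument.

\subsection{Setting}\label{sec:setting}
We write $z_k=(p_k,q_k)$ for the iterates of (\ref{eq:scheme}) with kinetic energy (\ref{eq:phi}), and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $F$, $\alpha$, $\gamma$, $\theta$ and the law of the noise. By \emph{exact gradients} we mean that $\xi_k=0$ for all $k$.

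\subsubsection{Basic assumptions}
The first assumption is in force everywhere.

\begin{assumption}\label{ass:basic}
The function $F$ is $C^2$ and $F(q)\to\infty$ as $|q|\to\infty$. The step sizes are $\alpha_k=\alpha(k+1)^{-\theta}$ with $\alpha>0$ and $0\le\theta\le1$.
\end{assumption}

The stochastic results use the following noise model. It includes non-degenerate Gaussian noise of arbitrarily small variance.

\begin{assumption}\label{ass:noise}
The $\xi_k$ are independent, identically distributed and independent of $z_0$. They satisfy $\E[\xi_k]=0$ and $\E[|\xi_k|^2]=\sigma^2<\infty$, and have a continuous, strictly positive density.
\end{assumption}

For divergence we only need information about $F$ near one line. Write $q=(X,Y)$ and $p=(P,\Pi)$ in $\R\times\R^{d-1}$. If $d=1$, the components $Y$ and $\Pi$ are absent.

\begin{assumption}[Steep direction]\label{ass:direction}
There are an even function $f\in C^2(\R)$ and numbers $y_*>0$, $b\ge0$ such that $W(X,Y)=F(X,Y)-f(X)$ satisfies
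\begin{align*}
|\nabla W(X,Y)|+\|\nabla^2W(X,Y)\|\le C(1+|X|)^b\qquad\text{for }|Y|\le y_*.
\end{align*}
\end{assumption}

\subsubsection{Setting 1}
Here the growth along the line is polynomial.

\begin{assumption}\label{ass:one}
Assumption~\ref{ass:direction} holds, and for some $m>2$ and $a>0$:
\begin{enumerate}[label=\roman*)]
\item \emph{(Superquadratic growth)} $f$ is $C^4$ for large $t$, and as $t\to\infty$ we have $f'(t)/t^{m-1}\to a$ and $f^{(j)}(t)=O(t^{m-j})$ for $j=2,3,4$.
\item \emph{(Lower-order remainder)} If $d=1$, then $b<m-3$ or $W=0$. If $d\ge2$, then $b<m-4$.
\end{enumerate}
\end{assumption}

Examples are $|q|^m+q^2$ on the line for every real $m>2$, and $\sum_iq_i^6$ plus an arbitrary quadratic polynomial in any dimension.

\subsubsection{Setting 2}
Here the growth is exponential.

\begin{assumption}\label{ass:two}
Assumption~\ref{ass:direction} holds with $f(t)=a\cosh(\lambda t)$, where $a,\lambda>0$.
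\end{assumption}

The basic example is $F(q)=\sum_i\cosh q_i$. It is strongly convex and $(L_0,L_1)$-smooth, so the convergence theorem of \citet{williamson_stillfjord} covers it when $\theta>\frac12$.

\subsubsection{Setting 3}
For decaying step sizes we use a growth condition without any symmetry.

\begin{assumption}\label{ass:three}
For some $m>2$ and all $q\in\R^d$, we have $F(q)\ge c|q|^m-C$ and $\|\nabla^2F(q)\|\le C(1+|q|)^{m-2}$.
\end{assumption}

\subsection{Outline of proof}\label{sec:outline_of_proof}
When $\theta=0$ and Assumption~\ref{ass:noise} holds, $\{z_k\}$ is a time-homogeneous Markov chain. Our main result concerns this chain.

\begin{theorem}\label{thm:main}
Let $\theta=0$, and let Assumption~\ref{ass:noise} hold together with Assumption~\ref{ass:one} or~\ref{ass:two}. Let $\alpha>0$ and $\gamma>0$ be arbitrary. For every ball $B\subset\R^{2d}$ there is a constant $C$ such that, for every initial distribution and all $k\ge0$,
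\begin{align}\label{eq:occupation}
\sum_{j=0}^k\Prob(z_j\in B)\le
\begin{cases}
C\sqrt{k+1}&\text{in Setting 1},\\
C&\text{in Setting 2}.
\end{cases}
\end{align}
Moreover:
\begin{enumerate}[label=\roman*)]
\item The chain has no invariant probability measure.
\item $H(z_k)\to\infty$ in probability, and almost surely in Setting 2.
\item Almost surely, for every $R$ the fraction of indices $j<k$ with $|q_j|\le R$ tends to zero. In particular, $\frac1k\sum_{j<k}F(q_j)\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

A Lipschitz gradient restores stability for small steps, and with exact gradients the limit on the step size is explicit.

\begin{theorem}\label{thm:smooth}
Let $\theta=0$ and let $\nabla F$ be $L$-Lipschitz.
\begin{enumerate}[label=\roman*)]
\item If Assumption~\ref{ass:noise} holds and $|\nabla F(q)|\to\infty$ as $|q|\to\infty$, then for each $\gamma>0$ and all sufficiently small $\alpha$ the chain has an invariant probability measure.
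\item With exact gradients, $\alpha\gamma\le1$ and $\alpha<2\gamma/L$, we have $p_k\to0$ and $\nabla F(q_k)\to0$ for every $z_0$.
\item With exact gradients, $F(q)=L|q|^2/2$ and $\alpha>2\gamma/L$, there are initial points $(0,q_0)$ with $|q_0|$ arbitrarily large and $\limsup_k|q_k|\ge|q_0|-4\alpha$. If $\alpha>4\gamma/L$, there is an initial point $(0,q_0)$ with $\sup_k|q_k|=\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:polynomials}
Let $F$ be a coercive polynomial on $\R$, let $\theta=0$ and let Assumption~\ref{ass:noise} hold. There exist $\alpha,\gamma>0$ for which the chain has an invariant probability measure if and only if $F$ has degree two.
\end{corollary}

The last theorem gives the rate of decay needed to suppress the resonance.

\begin{theorem}\label{thm:decay}
Let the gradients be exact, let $\alpha,\gamma>0$ be arbitrary, and put $\theta_m=\frac{m-2}{2m-2}$ for $m>2$.
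\begin{enumerate}[label=\roman*)]
\item If $\theta>\theta_m$ and Assumption~\ref{ass:three} holds, then for every $z_0$ the iterates are bounded, $p_k\to0$ and $\nabla F(q_k)\to0$.
\item If $\theta<\theta_m$ and $F(q)=|q|^m/m$, there is an initial point $(0,q_0)$ with $\sup_k|q_k|=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The functions $|q|^m/m$ are $(L_0,L_1)$-smooth, and $\theta_m\uparrow\frac12$ as $m\to\infty$. The range $\theta>\frac12$ of \citet{williamson_stillfjord} therefore cannot be extended to any $\theta<\frac12$, even for convex objectives without noise.
\end{remark}

\begin{remark}
Consider a quadratic with extreme Hessian eigenvalues $0<\mu\le L$. The eigenlines are invariant, so global convergence requires $\alpha\le2\gamma/L$ by Theorem~\ref{thm:smooth}. The linearization at the minimizer has eigenvalues $1-w_1$ and $1-w_2$, where $w_i^2-(\alpha\gamma+\alpha^2\mu)w_i+\alpha^2\mu=0$. Then $1/w_1+1/w_2=1+\gamma/(\alpha\mu)>L/(2\mu)$, so its spectral radius is at least $1-4\mu/L$. Thus no globally convergent tuning retains the accelerated rate that the unclipped method has on quadratics.
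\end{remark}

We now describe the proof of Theorem~\ref{thm:main}. The sequence $(p_k,q_k/\alpha)$ satisfies (\ref{eq:scheme}) with step size $1$, objective $F(\alpha\,\cdot)$, friction $\alpha\gamma$ and noise $\alpha\xi_k$. This substitution preserves the hypotheses, so we may take $\alpha=1$. Put
\begin{align*}
g=f',\qquad r_n=\frac n2+\frac14,\qquad G_n=g(r_n),\qquad k_n=\frac{n(n+1)}2.
\end{align*}
The $n$th \emph{passage} is the set of $n$ indices $T_n=\{k_{n-1}+1,\dots,k_n\}$. The \emph{resonant orbit} starts at $(\bar P_0,\bar X_0)=(0,\frac14)$ and is defined by
\begin{align}\label{eq:resonant}
\bar P_k=\bar P_{k-1}-g(\bar X_{k-1}),\qquad \bar X_k=\bar X_{k-1}+(-1)^n,\qquad k\in T_n.
\end{align}
Since $r_{n-1}+r_n=n$, its turning points are $\bar X_{k_n}=(-1)^nr_n$. The direction of motion in (\ref{eq:resonant}) is prescribed. The first lemma shows that it agrees with the sign of the momentum by a wide margin.

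\begin{lemma}[The resonant orbit]\label{lem:resonant}
Let Assumption~\ref{ass:one} or~\ref{ass:two} hold, and put $h_k=(-1)^n\bar P_k/2$ for $k\in T_n$. There is $c_0>0$ such that, for all large $n$,
\begin{align*}
\min_{k\in T_n}h_k\ge c_0G_n,\qquad
\chi_n:=\sum_{k\in T_n}\frac1{h_k}\le
\begin{cases}
C\log n/G_n&\text{in Setting 1},\\
Cn/G_n&\text{in Setting 2}.
\end{cases}
\end{align*}
\end{lemma}

The central step is a lower bound on the probability that the chain follows this orbit for a long time. Let $a_k=(k+1)^{-1/2}$ in Setting 1 and $a_k=1$ in Setting 2.

\begin{lemma}[Capture into resonance]\label{lem:capture}
Let the hypotheses of Theorem~\ref{thm:main} hold with $\alpha=1$. For every $M>0$ there are $c>0$ and a compact set $E\subset\R^{2d}$ of positive volume such that, if $z_0$ is uniformly distributed on $E$, then
\begin{align*}
\Prob\bigl(|p_j|>M\text{ for all }0\le j\le k\bigr)\ge ca_k\qquad\text{for all }k\ge0.
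\end{align*}
\end{lemma}

The noise can carry the chain from any ball to $E$ in a fixed number of steps. Every visit to the ball may therefore start a long excursion, and a last-visit argument gives (\ref{eq:occupation}).

The positive parts of Theorems~\ref{thm:smooth} and~\ref{thm:decay} follow from the next inequality. It refines the Lyapunov estimate of \citet{williamson_stillfjord} by keeping the dissipative terms.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $v_k=\nabla\varphi(p_k)$, $H_k=H(z_k)$ and $L_k=\max_{|q-q_k|\le\alpha}\|\nabla^2F(q)\|$. Then
\begin{align*}
H_{k+1}-H_k&\le\frac{L_k\alpha_k^2}2|v_{k+1}|^2-\frac{\alpha_k\gamma}2\bigl(|v_k|^2+|v_{k+1}|^2\bigr)\\
&\quad-\frac{1-\alpha_k\gamma}2|v_{k+1}-v_k|^2-\alpha_k\langle\xi_k,v_{k+1}\rangle.
\end{align*}
\end{lemma}

For the negative parts, we choose $q_0$ so that the momentum is of order one at the end of every passage. The velocity is not saturated at these moments. This lets us shift the grid by almost a full step in either direction and aim the next passage, as made precise in Lemma~\ref{lem:shooting}.

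\section{Conclusions}\label{sec:conclusions}
A speed limit does not by itself stabilize stochastic Hamiltonian descent. On the steep objectives considered here, the almost sure convergence proved by \citet{williamson_stillfjord} depends on the decay of the step sizes, and the corresponding fixed-step sampler has no stationary law. These are asymptotic statements. For small $\alpha$ and weak noise, the constant in (\ref{eq:occupation}) may be enormous, and a run that starts near a minimizer may look stationary for a very long time.

Several cases are not settled. In Setting 1 we do not decide between transience and null recurrence. For $d\ge2$, Theorem~\ref{thm:main} needs a steep direction of degree greater than four, and it does not cover radial functions such as $|q|^4$. Theorems~\ref{thm:smooth} and~\ref{thm:decay} leave out the boundary values $\alpha=2\gamma/L$ and $\theta=\theta_m$, and they make no claim about the measure of the set of bad initial points.

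\begin{thebibliography}{99}

\bibitem[Arnold and Zharnitsky(2015)]{arnold_zharnitsky}
M.~Arnold and V.~Zharnitsky.
Pinball dynamics: unlimited energy growth in switching Hamiltonian systems.
\emph{Comm. Math. Phys.}, 338(2):501--521, 2015.

\bibitem[Brosse et~al.(2019)]{brosse_2019}
N.~Brosse, A.~Durmus, \'E.~Moulines, and S.~Sabanis.
The tamed unadjusted Langevin algorithm.
\emph{Stochastic Process. Appl.}, 129(10), 2019.

\bibitem[Chen et~al.(2026)]{chen_2026}
C.~Chen, X.~Chen, J.~Hong, and M.~V. Tretyakov.
Explicit geometric integrators for Langevin equations with superquadratic potentials, 2026.
arXiv:2611.19791.

\bibitem[De~Simoi and Dolgopyat(2012)]{desimoi_dolgopyat}
J.~De~Simoi and D.~Dolgopyat.
Dynamics of some piecewise smooth Fermi--Ulam models.
\emph{Chaos}, 22(2):026124, 2012.

\bibitem[Feller(1968)]{feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~I.
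Wiley, 3rd edition, 1968.

\bibitem[Fran\c{c}a et~al.(2020)]{franca_2020}
G.~Fran\c{c}a, J.~Sulam, D.~Robinson, and R.~Vidal.
Conformal symplectic and relativistic optimization.
In \emph{Advances in Neural Information Processing Systems}, volume~33, 2020.

\bibitem[Goujaud et~al.(2023)]{goujaud_2023}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut.
Provable non-accelerations of the heavy-ball method, 2023.
arXiv:2307.11291.

\bibitem[Hutzenthaler et~al.(2011)]{hutzenthaler_2011}
M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden.
Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients.
\emph{Proc. R. Soc. A}, 467, 2011.

\bibitem[Itin(2026)]{itin_2026}
A.~Itin.
Physics-inspired optimizers beyond the edge of stability: period-two orbits and delayed instability, 2026.
arXiv:2610.27321.

\bibitem[Livingstone et~al.(2019)]{livingstone_2019}
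S.~Livingstone, M.~F. Faulkner, and G.~O. Roberts.
Kinetic energy choice in Hamiltonian/hybrid Monte Carlo.
\emph{Biometrika}, 106(2), 2019.

\bibitem[Lu et~al.(2017)]{lu_2017}
X.~Lu, V.~Perrone, L.~Hasenclever, Y.~W. Teh, and S.~J. Vollmer.
Relativistic Monte Carlo.
In \emph{AISTATS}, 2017. arXiv:1609.04388.

\bibitem[Maddison et~al.(2018)]{maddison_2018}
C.~J. Maddison, D.~Paulin, Y.~W. Teh, B.~O'Donoghue, and A.~Doucet.
Hamiltonian descent methods, 2018.
arXiv:1809.05042.

\bibitem[Mattingly et~al.(2002)]{mattingly_2002}
J.~C. Mattingly, A.~M. Stuart, and D.~J. Higham.
Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise.
\emph{Stochastic Process. Appl.}, 101(2), 2002.

\bibitem[Nesterov(2018)]{nesterov_2018}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}.
Springer, 2018.

\bibitem[Nishimura et~al.(2020)]{nishimura_2020}
A.~Nishimura, D.~B. Dunson, and J.~Lu.
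Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods.
\emph{Biometrika}, 107(2), 2020.

\bibitem[Nummelin(1984)]{nummelin}
E.~Nummelin.
\emph{General Irreducible Markov Chains and Non-Negative Operators}.
Cambridge University Press, 1984.

\bibitem[Roberts and Tweedie(1996)]{roberts_tweedie}
G.~O. Roberts and R.~L. Tweedie.
Exponential convergence of Langevin distributions and their discrete approximations.
\emph{Bernoulli}, 2(4), 1996.

\bibitem[Stoltz and Trstanova(2018)]{stoltz_trstanova}
G.~Stoltz and Z.~Trstanova.
Langevin dynamics with general kinetic energies.
\emph{Multiscale Model. Simul.}, 16(2), 2018.

\bibitem[Wang and Zhang(2026)]{wang_zhang_2026}
Z.~Wang and Y.~Zhang.
Tamed stochastic gradient Hamiltonian Monte Carlo, 2026.
arXiv:2607.14862.

\bibitem[Williamson and Stillfjord(2024)]{williamson_stillfjord}
M.~Williamson and T.~Stillfjord.
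Almost sure convergence of stochastic Hamiltonian descent methods, 2024.
arXiv:2406.16649.

\bibitem[Zavriev and Kostyuk(1993)]{zavriev_kostyuk}
S.~K. Zavriev and F.~V. Kostyuk.
Heavy-ball method in nonconvex optimization problems.
\emph{Comput. Math. Model.}, 4, 1993.

\bibitem[Zhang et~al.(2020)]{zhang_2020}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie.
Why gradient clipping accelerates training: a theoretical justification for adaptivity.
In \emph{International Conference on Learning Representations}, 2020.

\bibitem[Zharnitsky(1998)]{zharnitsky_1998}
V.~Zharnitsky.
Instability in Fermi--Ulam `ping-pong' problem.
\emph{Nonlinearity}, 11, 1998.

\end{thebibliography}

\appendix

\section{Analysis}\label{app:analysis}
We prove Theorem~\ref{thm:main} in Sections~\ref{app:resonant}--\ref{app:main}, where $\alpha=1$ and $\theta=0$. The remaining two sections treat Theorems~\ref{thm:smooth} and~\ref{thm:decay} and Corollary~\ref{cor:polynomials}.

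\subsection{The resonant orbit}\label{app:resonant}
For large $n$, the number $G_n$ is comparable to $n^{m-1}$ in Setting 1 and to $e^{\lambda n/2}$ in Setting 2.

\begin{proof}[Proof of Lemma~\ref{lem:resonant}]
Let $u_n=(-1)^n\bar P_{k_n}$ and $A_n=\sum_{i=0}^ng(r_n-i)$. We have $\bar X_{k_n+i}=(-1)^n(r_n-i)$ for $0\le i\le n+1$, and $g$ is odd. Hence (\ref{eq:resonant}) gives $u_{n+1}+u_n=A_n$. Since $r_{n-1}-i=-(r_n-(n-i))$, oddness also gives $A_{n-1}=G_n-A_n$. Therefore
\begin{align}\label{eq:recurrence}
u_{n+1}+2u_n+u_{n-1}=G_n,\qquad n\ge1.
\end{align}
We claim that
\begin{align}\label{eq:kappa}
u_n/G_n\to\kappa\qquad\text{for some }\kappa\in(0,\tfrac14].
\end{align}
In Setting 2 we have $G_{n+1}+G_{n-1}=2\cosh(\lambda/2)G_n$. Thus $\kappa G_n$ solves (\ref{eq:recurrence}) for $\kappa=(2+2\cosh(\lambda/2))^{-1}$. The homogeneous solutions are $(-1)^n(c_1+c_2n)$, and (\ref{eq:kappa}) follows.

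In Setting 1, put $w_n=(-1)^n(u_n-G_n/4)$ and $\beta_n=G_{n+1}-2G_n+G_{n-1}$. Then (\ref{eq:recurrence}) becomes
\begin{align*}
w_{n+1}-2w_n+w_{n-1}=(-1)^n\beta_n/4.
\end{align*}
By Assumption~\ref{ass:one}, $\beta_n=O(n^{m-3})$ and $\beta_{n+1}-\beta_n=O(n^{m-4})$. We sum the last display and group consecutive terms on the right in pairs. This gives $w_{n+1}-w_n=O(\log n+n^{m-3})$, which is $o(n^{m-2})$ because $m>2$. A second summation gives $w_n=o(n^{m-1})$, so (\ref{eq:kappa}) holds with $\kappa=\frac14$.

Every $k\in T_n$ can be written as $k_n-j$ or as $k_{n-1}+1+j$ with $0\le j\le(n-1)/2$. In these two cases (\ref{eq:resonant}) gives, respectively,
\begin{align*}
2h_k=u_n+\sum_{i=1}^jg(r_n-i),\qquad
2h_k=G_{n-1}-u_{n-1}+\sum_{i=1}^jg(r_{n-1}-i).
\end{align*}
By (\ref{eq:kappa}), both $u_n$ and $G_{n-1}-u_{n-1}$ are at least $cG_n$ for large $n$. All arguments of $g$ in the two sums are positive. In Setting 2 the summands are then positive, so $h_k\ge cG_n$. In Setting 1 the summands are at least $-C$. At least half of them have argument larger than $n/5$, and each of those is at least $cG_n$. Thus $h_k\ge c(1+j)G_n$ for large $n$. Summing $1/h_k$ over $T_n$ completes the proof.
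\end{proof}

\subsection{Capture into resonance}\label{app:capture}
We introduce a truncated scheme that is forced to move in the same direction as the resonant orbit. Its grid converges, and we estimate the probability that the limit is close to the resonant grid. We then check that on this event the truncation is inactive for a long time.

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
We start the chain at time $K=k_{n_0}$, where $n_0$ is a large integer. Up to the end of Step~4, all constants are independent of $n_0$, and we increase $n_0$ finitely many times.

Put $R_n=n^\rho$, where $\rho=0$ if $d=1$. If $d\ge2$, choose $\rho>b+2$, with $\rho<m-2$ in Setting 1. Let $\epsilon_n=R_n\chi_n$. Lemma~\ref{lem:resonant} gives
\begin{align}\label{eq:summable}
\sum_{n\ge n_0}\epsilon_n<\infty,\qquad nR_n/G_n\to0.
\end{align}
Let $W_n=n^{b+2}$, except that $W_n=0$ if $d=1$ and $W=0$. Choose $\nu\in(1,2]$ with $n^\nu=o(G_n)$. Then
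\begin{align}\label{eq:lower_order}
W_n+n^\nu=o(G_n),\qquad\text{and}\qquad W_n+n^\nu=o(R_n)\ \text{ if }d\ge2.
\end{align}
The growth conditions on $f$ also give, for $n\ge n_0$,
\begin{align}\label{eq:growth}
\sum_{k\in T_n}\max_{|t-\bar X_k|\le1}|g'(t)|\le CG_n,\qquad
\sum_{j=n_0}^n\frac{G_j}j\le CG_n.
\end{align}
Finally, $S_n=\sum_{j=n_0}^nG_j$ is at most $CnG_n$ in Setting 1 and at most $CG_n$ in Setting 2.

\emph{Step 1: The truncated scheme.}
For $k\in T_n$ with $n\ge n_0$, let $\pi_k$ be the Euclidean projection onto the convex set
\begin{align*}
B_k=\{(P,\Pi):|P-\bar P_k|\le h_k,\ |\Pi|\le R_n\}.
\end{align*}
Write $V_k=\nabla\varphi\circ\pi_k=(V_k^\parallel,V_k^\perp)\in\R\times\R^{d-1}$. On $B_k$ we have $(-1)^nP\ge h_k$. Using $1-(1+x)^{-1/2}\le x/2$ and $R_n\ge1$, we obtain
\begin{align}\label{eq:velocity}
|V_k^\parallel-(-1)^n|\le R_n^2/h_k^2,\qquad |V_k^\perp|\le R_n/h_k.
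\end{align}
The truncated scheme is
\begin{align*}
p_{k+1}=p_k-\nabla F(q_k)-\xi_k-\gamma V_k(p_k),\qquad q_{k+1}=q_k+V_{k+1}(p_{k+1}),
\end{align*}
for $k\ge K$. It coincides with (\ref{eq:scheme}) up to time $k$ if $p_j\in B_j$ for all $K\le j\le k$. In Steps 1--4, $(p_k,q_k)$ denotes the truncated iterates. Since the friction telescopes, for $k>K$ we have
\begin{align}\label{eq:summed}
p_k=p_K-\sum_{j=K}^{k-1}\nabla F(q_j)-\gamma\bigl(V_K(p_K)+q_{k-1}-q_K\bigr)-\Xi_k,
\end{align}
where $\Xi_k=\sum_{j=K}^{k-1}\xi_j$. Let $\delta_0=\min(1,y_*)/2$, and let $z_K$ be independent of the noise and uniformly distributed on
\begin{align*}
E=\{|P-\bar P_K|\le1,\ |\Pi|\le1,\ |X-\bar X_K|\le\delta_0,\ |Y|\le\delta_0\}.
\end{align*}
For large $n_0$ we have $p_K\in B_K$.

Let $e_k=X_k-\bar X_k$. By (\ref{eq:velocity}), the total variation of $Y_k$ during the $n$th passage is at most $\epsilon_n$, and that of $e_k$ is at most $C\epsilon_nR_n/G_n$. By (\ref{eq:summable}), we can choose $n_0$ so that both variations, summed over $n>n_0$, are at most $\delta_0/2$. For every initial point in $E$ and every noise sequence, it follows that $|e_k|\le1$ and $|Y_k|\le y_*$ for all $k\ge K$. Moreover, $e_k$ has a limit $e_\infty$, and
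\begin{align}\label{eq:offset}
|e_\infty-e_K|\le\delta_0/2,\qquad |e_k-e_\infty|\le\tau_n\quad\text{for }k\in T_n,\ k\ge K,
\end{align}
where $\tau_n=C\sum_{j\ge n}\epsilon_jR_j/G_j$. By (\ref{eq:summable}), $n\tau_n\to0$.

\emph{Step 2: The limit $e_\infty$ is $2$-Lipschitz in $X_K$.}
Consider two solutions with the same noise, whose initial points in $E$ differ only in $X_K$. Denote their differences by $\Delta$. Let $n(j)$ be the number of the passage containing $j$, and put
\begin{align*}
D_k=\max_{K\le j\le k}\bigl(|\Delta X_j|+|\Delta Y_j|/n(j)\bigr).
\end{align*}
Let $k\in T_n$ with $k>K$. For $K\le j<k$ we have $|\Delta q_j|\le nD_{k-1}$, and there are at most $n^2$ such indices. Hence (\ref{eq:summed}), Assumption~\ref{ass:direction}, (\ref{eq:lower_order}) and (\ref{eq:growth}) give
\begin{align*}
|\Delta P_k|&\le C(S_n+nW_n+1)D_{k-1}\le CnG_nD_{k-1},\\
|\Delta\Pi_k|&\le C(nW_n+n)D_{k-1}\le CnR_nD_{k-1},
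\end{align*}
where the second line is needed only if $d\ge2$. The projection $\pi_k$ acts separately on $P$ and $\Pi$ and is $1$-Lipschitz in each. Estimating the blocks of $\nabla^2\varphi=\varphi^{-1}I-\varphi^{-3}pp^\top$ on $B_k$, we find
\begin{align*}
|\Delta V_k^\parallel|&\le\frac{2R_n^2}{h_k^3}|\Delta P_k|+\frac{R_n}{h_k^2}|\Delta\Pi_k|
\le C\frac{R_n}{h_k}\cdot\frac{nR_n}{G_n}D_{k-1},\\
|\Delta V_k^\perp|&\le\frac{R_n}{h_k^2}|\Delta P_k|+\frac1{h_k}|\Delta\Pi_k|
\le C\frac{R_n}{h_k}\cdot nD_{k-1}.
\end{align*}
Since $nR_n/G_n$ is bounded, this yields $D_k\le(1+CR_n/h_k)D_{k-1}$. For large $n_0$ we conclude that
\begin{align*}
\sup_kD_k\le\exp\Bigl(C\sum_{n>n_0}\epsilon_n\Bigr)|\Delta X_K|\le2|\Delta X_K|.
\end{align*}

\emph{Step 3: The probability of a nearly resonant grid.}
Fix the noise and all initial coordinates except $X_K$. By (\ref{eq:offset}) and the intermediate value theorem, $e_\infty=0$ for some value of $e_K$ in $[-\delta_0/2,\delta_0/2]$. Let $0<\delta\le\delta_0$. By Step 2, $|e_\infty|\le\delta$ for all $e_K$ in a subinterval of $[-\delta_0,\delta_0]$ of length $\delta$. The conditional probability of $|e_\infty|\le\delta$ is thus at least $\delta/(2\delta_0)\ge\delta$.

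Let $\Omega_0$ be the event that $|\Xi_k|\le n^\nu$ for all $n>n_0$ and $k\in T_n$. By Kolmogorov's maximal inequality, this bound fails for some $n\in[2^i,2^{i+1})$ with probability at most $4^{i+1}\sigma^2/4^{i\nu}$. These numbers are summable in $i$, so $\Prob(\Omega_0)\ge\frac12$ for large $n_0$. The event $\Omega_0$ depends only on the noise. Fubini's theorem now gives
\begin{align}\label{eq:small_ball}
\Prob\bigl(\Omega_0\cap\{|e_\infty|\le\delta\}\bigr)\ge\delta/2,\qquad0<\delta\le\delta_0.
\end{align}

\emph{Step 4: The truncation is inactive.}
Let $k\in T_n$ with $n>n_0$, and suppose that $\Omega_0$ occurs. If $d\ge2$, then (\ref{eq:summed}) and (\ref{eq:lower_order}) give $|\Pi_k|\le C(W_n+n^\nu)\le R_n$ for large $n_0$. For the first component we subtract $\bar P_k=\bar P_K-\sum_{j=K}^{k-1}g(\bar X_j)$ from (\ref{eq:summed}). The friction contributes at most $Cn$, so (\ref{eq:growth}) and (\ref{eq:offset}) give
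\begin{align*}
|P_k-\bar P_k|&\le C\sum_{j=n_0}^nG_j\bigl(|e_\infty|+\tau_j\bigr)+C(W_n+n^\nu)\\
&\le CS_n|e_\infty|+CG_n\sup_{j\ge n_0}j\tau_j+C(W_n+n^\nu).
\end{align*}
For large $n_0$, the last two terms add up to at most $c_0G_n/2$. Since $h_k\ge c_0G_n$, we have $p_k\in B_k$ as soon as $CS_n|e_\infty|\le c_0G_n/2$. By the bounds on $S_n$, there is therefore $c_1\in(0,\delta_0]$ such that the following holds on $\Omega_0$. In Setting 1, if $N\ge n_0$ and $|e_\infty|\le c_1/N$, then $p_k\in B_k$ for $K\le k\le k_N$. In Setting 2, if $|e_\infty|\le c_1$, then $p_k\in B_k$ for all $k\ge K$.

\emph{Step 5: Conclusion.}
Fix $n_0$ so large that, in addition, $c_0G_n>M$ for all $n\ge n_0$. On the events of Step 4, the truncated iterates are the true ones and satisfy $|p_j|\ge h_j>M$ in the stated range of indices. In Setting 2, apply (\ref{eq:small_ball}) with $\delta=c_1$. In Setting 1, given $k\ge0$, take $N=n_0+\lceil\sqrt{2k}\rceil$, so that $k_N\ge K+k$, and apply (\ref{eq:small_ball}) with $\delta=c_1/N$. Shifting time by $K$ proves the lemma.
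\end{proof}

\subsection{Divergence of the chain}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $B=\{|z|\le M\}$. Let $E$ be the set from Lemma~\ref{lem:capture}, and let $U_E$ be the uniform distribution on $E$. By Lemma~\ref{lem:minorization}, there are $J\ge1$ and $\epsilon\in(0,1)$ such that
\begin{align}\label{eq:minorization}
\Prob(z_J\in\cdot\mid z_0=z)\ge\epsilon\,U_E\qquad\text{for all }z\in B.
\end{align}
Fix $k$. For $0\le j\le k$, consider the event
\begin{align*}
\mathcal A_j=\{z_j\in B\}\cap\{z_i\notin B\text{ for all }j+J\le i\le j+J+k\}.
\end{align*}
The Markov property, (\ref{eq:minorization}) and Lemma~\ref{lem:capture} give $\Prob(\mathcal A_j)\ge\epsilon ca_k\Prob(z_j\in B)$. The events $\mathcal A_j$ and $\mathcal A_{j'}$ are disjoint if $j+J\le j'\le k$, so at most $J$ of the events occur together. Hence
\begin{align*}
\epsilon ca_k\sum_{j=0}^k\Prob(z_j\in B)\le J,
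\end{align*}
which is (\ref{eq:occupation}).

\emph{Part i).} An invariant probability measure $\pi$ would satisfy $(k+1)\pi(B)\le C\sqrt{k+1}$ for all $k$. It would then vanish on every ball, which is impossible.

\emph{Part ii).} In Setting 2, (\ref{eq:occupation}) shows that every ball is almost surely visited only finitely often. Since $H$ is coercive, $H(z_k)\to\infty$ almost surely.

In Setting 1, fix $0\le r<J$ and apply the splitting construction \citep{nummelin} to the chain $\{z_{r+iJ}\}_{i\ge0}$. By (\ref{eq:minorization}), this chain can be realized by tossing an independent coin with success probability $\epsilon$ at each visit to $B$, and drawing the next state from $U_E$ after a success. The times of these draws form a delayed, possibly terminating, renewal process. A renewal occurs at time $i+1$ with probability $\epsilon\Prob(z_{r+iJ}\in B)$.

By (\ref{eq:occupation}) with initial distribution $U_E$, the undelayed process has $O(\sqrt i)$ expected renewals up to time $i$. Its waiting time is therefore either infinite with positive probability or of infinite mean. In both cases the renewal theorem \citep[Chapter~XIII]{feller} states that the probability of a renewal at time $i$ tends to zero, for any delay. Thus $\Prob(z_k\in B)\to0$ for every $B$, and $H(z_k)\to\infty$ in probability.

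\emph{Part iii).} Let $N_k$ be the number of $j<k$ with $z_j\in B$. By (\ref{eq:occupation}), $\sum_i2^{-i}\E[N_{2^i}]<\infty$. So $2^{-i}N_{2^i}\to0$ almost surely, and $N_k/k\to0$ by monotonicity. It remains to control the indices at which $q_j$ is bounded but $p_j$ is large.

Fix integers $R\ge1$ and $\ell>4R$. For a large integer $M$, call $j$ \emph{fast} if $|q_j|\le R$, $|p_j|\ge M$ and $|\xi_i|\le\sqrt M$ for $j\le i<j+\ell$. If $j$ is fast and $0\le i\le\ell$, then
\begin{align*}
|p_{j+i}-p_j|\le\ell\Bigl(\max_{|q|\le R+\ell}|\nabla F(q)|+\gamma+\sqrt M\Bigr)\le\frac M{10},
\end{align*}
provided that $M\ge10$ is large enough in terms of $R$ and $\ell$. It follows that $\langle\nabla\varphi(p_{j+i}),p_j/|p_j|\rangle\ge\frac12$, and so $|q_{j+i}|>R$ for $4R<i\le\ell$. A block of $\ell$ consecutive indices thus contains at most $4R+1$ fast ones. The indices with $|q_j|\le R$ and $|p_j|<M$ have density zero by the previous paragraph. By the strong law of large numbers, the upper density of $\{j:|q_j|\le R\}$ is therefore almost surely at most
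\begin{align*}
\frac{4R+1}\ell+\ell\,\Prob\bigl(|\xi_0|>\sqrt M\bigr).
\end{align*}
Letting $M\to\infty$ and then $\ell\to\infty$ shows that the density is zero. The claim about averages follows because $F$ is coercive and bounded below.
\end{proof}

\subsection{Stability from the energy inequality}\label{app:stability}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Taylor's theorem gives
\begin{align*}
F(q_{k+1})-F(q_k)\le\alpha_k\langle\nabla F(q_k),v_{k+1}\rangle+\frac{L_k\alpha_k^2}2|v_{k+1}|^2.
\end{align*}
The function $\varphi$ is convex with a $1$-Lipschitz gradient, so by Theorem~2.1.5 in \citet{nesterov_2018},
\begin{align*}
\varphi(p_{k+1})-\varphi(p_k)\le\langle v_{k+1},p_{k+1}-p_k\rangle-\tfrac12|v_{k+1}-v_k|^2.
\end{align*}
Add the two inequalities, insert (\ref{eq:scheme}), and use $2\langle v_k,v_{k+1}\rangle=|v_k|^2+|v_{k+1}|^2-|v_{k+1}-v_k|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}, parts i) and ii)]
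We begin with ii). Summing Lemma~\ref{lem:energy} over $0\le k\le n$, with $L_k\le L$ and $|v_{n+1}|\le1$, gives
\begin{align}\label{eq:dissipation}
\Bigl(\alpha\gamma-\frac{L\alpha^2}2\Bigr)\sum_{k=1}^n|v_k|^2\le H_0-\inf H+\frac{L\alpha^2}2.
\end{align}
Hence $v_k\to0$, which implies $p_k\to0$. Then $\nabla F(q_k)=(p_k-p_{k+1})/\alpha-\gamma v_k\to0$.

For i), take a deterministic $z_0$ and $\alpha<\min(1/\gamma,2\gamma/L)$. Since $\E[\langle\xi_k,v_k\rangle]=0$, Young's inequality gives
\begin{align*}
-\alpha\E[\langle\xi_k,v_{k+1}\rangle]\le\frac{\alpha^2\sigma^2}{2(1-\alpha\gamma)}+\frac{1-\alpha\gamma}2\E\bigl[|v_{k+1}-v_k|^2\bigr].
\end{align*}
The summation that led to (\ref{eq:dissipation}) now yields
\begin{align*}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E\bigl[|v_k|^2\bigr]\le\frac{\alpha\sigma^2}{(1-\alpha\gamma)(2\gamma-\alpha L)}.
\end{align*}
For small $\alpha$ the right-hand side is at most $\frac1{10}$. As $|p_k|>1$ implies $|v_k|^2>\frac12$, the averages of $\Prob(|p_k|>1)$ have upper limit at most $\frac15$.

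Choose $M$ with $\Prob(|\xi_0|>M)\le\frac15$. If $|p_k|\le1$, $|p_{k+1}|\le1$ and $|\xi_k|\le M$, then $z_k$ lies in the compact set
\begin{align*}
\mathcal K=\{|p|\le1,\ |\nabla F(q)|\le M+\gamma+2/\alpha\}.
\end{align*}
The averages $\mu_n$ of the laws of $z_1,\dots,z_n$ thus satisfy $\liminf_n\mu_n(\mathcal K)\ge\frac25$. A subsequence converges vaguely to a finite measure $\mu\ne0$. The transition operator $\mathcal P$ preserves bounded continuous functions. For continuous, compactly supported $\psi\ge0$, we therefore have $\mu(\mathcal P\psi)\le\liminf\mu_n(\mathcal P\psi)=\mu(\psi)$ along the subsequence. So $\mu\mathcal P\le\mu$, and equality holds because the total masses agree. Normalizing $\mu$ gives the invariant probability measure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polynomials}]
The degree $m$ of $F$ is even. If $m=2$, apply Theorem~\ref{thm:smooth}.i). If $m\ge4$, translate $q$ so that the coefficient of $q^{m-1}$ vanishes. Let $f$ and $W$ be the even and odd parts of $F$. Then $W$ has degree at most $m-3$, so Assumption~\ref{ass:one} holds with $b=m-4$, and Theorem~\ref{thm:main} applies.
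\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}, part i)]
Constants may depend on $z_0$ in this proof. We may assume $F\ge0$, so that $H_k\ge1$. Assumption~\ref{ass:three} gives $L_k\le CH_k^{1-2/m}$. Once $\alpha_k\gamma\le1$, Lemma~\ref{lem:energy} yields $H_{k+1}\le H_k+C\alpha_k^2H_k^{1-2/m}$. By concavity, $H_{k+1}^{2/m}\le H_k^{2/m}+C\alpha_k^2$, and hence
\begin{align*}
\alpha_kL_k\le C\alpha_k\Bigl(1+\sum_{j<k}\alpha_j^2\Bigr)^{(m-2)/2}.
\end{align*}
The right-hand side tends to zero. This is clear for $\theta\ge\frac12$. For $\theta<\frac12$ it holds because $\theta>\theta_m$ is equivalent to $\theta>(1-2\theta)(m-2)/2$. Thus $\alpha_kL_k\le\gamma$ for large $k$, and then $H_{k+1}\le H_k-\alpha_k\gamma|v_k|^2/2$. It follows that the iterates are bounded and that $\sum_k\alpha_k|v_k|^2<\infty$.

Let $t_k=\sum_{j<k}\alpha_j$, which tends to infinity. Boundedness gives $|v_j-v_k|\le C(t_j-t_k)$ for $j\ge k$. If $|v_k|\ge2\delta$, then $|v_j|\ge\delta$ as long as $t_j-t_k\le\delta/C$, so $\sum_{j\ge k}\alpha_j|v_j|^2\ge\delta^3/C$. This is impossible for large $k$. Therefore $v_k\to0$ and $p_k\to0$. Finally, let $l$ be the first index with $t_l-t_k\ge1$. Then $\max_{k\le j\le l}|q_j-q_k|\to0$, and summing (\ref{eq:scheme}) gives $p_l-p_k=-(t_l-t_k)\nabla F(q_k)+o(1)$. Hence $\nabla F(q_k)\to0$.
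\end{proof}

\subsection{Non-convergent orbits with exact gradients}\label{app:shooting}
In this section $F(q)=L|q|^m/m$ with $m\ge2$ and $L>0$, the gradients are exact, and $p_0=0$. The iterates stay on the line through $0$ and $q_0$, so we take $d=1$ and write $g=F'$. We regard $p_k$ and $q_k$ as continuous functions of $q_0$. Note that $\alpha_{k+1}\le\alpha_k\le2\alpha_{k+1}$, and let $t_k=\sum_{j<k}\alpha_j$ as above.

A \emph{free flight} starts at time $k$ from the point $-s<0$ with zero momentum, and moves to the right at full speed. Its position and momentum at time $j\ge k$ are
\begin{align}\label{eq:flight}
x_j(s)=-s+t_j-t_k,\qquad\Phi_j(s)=-\sum_{i=k}^{j-1}\alpha_i\bigl(g(x_i(s))+\gamma\bigr).
\end{align}
The dependence on $k$ is suppressed. The estimates we need for these quantities are collected in Lemma~\ref{lem:flight}.

Fix $\epsilon\in(0,\frac1{10}]$ and define $M$ by $\varphi'(M)=1-\epsilon$. We call a compact interval $I$ of initial points \emph{$(k,r)$-admissible} if $|p_k|\le M$ on $I$, and one of the sets $q_k(I)$ and $-q_k(I)$ contains
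\begin{align*}
[r-(1-2\epsilon)\alpha_k,\ r+(1-2\epsilon)\alpha_k].
\end{align*}
In particular, $[r-\alpha,r+\alpha]$ is $(0,r)$-admissible.

\begin{lemma}[Aiming one passage]\label{lem:shooting}
There is a constant $\Lambda$, independent of $k$, $l$, $r$ and $s$, with the following property. Suppose that $I$ is $(k,r)$-admissible, and that $l>k$ and $s>0$ satisfy
\begin{align*}
\Phi_l(s)=0,\qquad|s-r|\le(1-3\epsilon)\alpha_k,\qquad\alpha_ls^{m-1}\ge\Lambda.
\end{align*}
Put $r'=x_{l-1}(s)$. Then $I$ contains an $(l,r')$-admissible interval on which $|q_l|\ge r'-2\alpha$.
\end{lemma}

\begin{proof}
Let $G=g(s)$. By taking $\Lambda$ large, we make both $s$ and $G\alpha_l$ as large as needed. Constants may depend on $\epsilon$. By symmetry, we may assume that the set in the definition of admissibility is $-q_k(I)$.

For $k<j<l$, let $\varrho_j=\min(t_j-t_k,t_l-t_j)$, and note that $\varrho_j\ge\alpha_l$. By Lemma~\ref{lem:flight}.ii) and iii), there is a constant $\eta\in(0,\epsilon]$ such that
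\begin{align}\label{eq:profile}
\Phi_j(s')\ge cG\varrho_j\qquad\text{for }k<j<l\text{ and }|s'-s|\le\eta\alpha_l.
\end{align}
All these $s'$ belong to $-q_k(I)$. By continuity, $I$ has a compact subinterval $I_1$ on which $s'=-q_k$ has range exactly $[s-\eta\alpha_l,s+\eta\alpha_l]$. For $q_0\in I_1$ and $k\le j\le l$, comparing (\ref{eq:scheme}) with (\ref{eq:flight}) gives
\begin{align}
x_j(s')-q_j&=\sum_{i=k+1}^j\alpha_{i-1}\bigl(1-\varphi'(p_i)\bigr)\ge0,\label{eq:position_error}\\
p_j-\Phi_j(s')&=p_k+\sum_{i=k}^{j-1}\alpha_i\bigl(g(x_i(s'))-g(q_i)\bigr)+\gamma\sum_{i=k}^{j-1}\alpha_i\bigl(1-\varphi'(p_i)\bigr).\label{eq:momentum_error}
\end{align}
Both sums in (\ref{eq:momentum_error}) are non-negative, since $g$ is increasing. By (\ref{eq:profile}), we get $p_j\ge\Phi_j(s')-M\ge cG\varrho_j/2$ for $k<j<l$. We now use $1-\varphi'(p)\le1/(2p^2)$ for $p>0$ in (\ref{eq:position_error}). For $k\le j<l$, this yields
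\begin{align*}
0\le x_j(s')-q_j\le\frac C{G^2}\sum_{k<i<l}\frac{\alpha_{i-1}}{\varrho_i^2}\le\frac C{G^2\alpha_l}=:\delta.
\end{align*}
Here the sum was compared with $\int_{\alpha_l}^\infty u^{-2}\,\mathrm du$ from each end of the flight, using $\alpha_{i-1}\le2\alpha_i$ at the right end. The two extreme terms are $O(1/\alpha_l)$. For large $\Lambda$ we have $\delta\le\epsilon\alpha_l/2$.

Take $j=l$ in (\ref{eq:momentum_error}). Since $q_i\ge x_i(s'+\delta)$ for $k\le i<l$, the first sum is at most $\Phi_l(s'+\delta)-\Phi_l(s')\le CG\delta\le C$. The second sum is at most $2\alpha+\delta$. Hence
\begin{align}\label{eq:end_momentum}
|p_l-\Phi_l(s')|\le C\qquad\text{on }I_1.
\end{align}
By Lemma~\ref{lem:flight}.ii), $\Phi_l'\ge G$ on $[s-\alpha,s+\alpha]$. The values $\Phi_l(s\pm\eta\alpha_l)$ therefore have opposite signs and modulus at least $\eta G\alpha_l$. For large $\Lambda$, it follows that $I_1$ has a compact subinterval $I'$ with $p_l(I')=[-M,M]$.

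On $I'$, (\ref{eq:end_momentum}) gives $|s'-s|\le C/G\le\epsilon\alpha_l/2$, and so $|q_{l-1}-r'|\le\epsilon\alpha_l$. Now $q_l=q_{l-1}+\alpha_{l-1}\varphi'(p_l)$, and $\varphi'(p_l)$ takes both values $\pm(1-\epsilon)$ on $I'$. Thus $I'$ is $(l,r')$-admissible, and $|q_l|\ge r'-2\alpha$ on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}, part iii)]
Let $m=2$ and $\theta=0$. For a flight of $n=l-k$ steps, the zero of $\Phi_l$ and the corresponding $r'$ are
\begin{align*}
s_n=\frac{(n-1)\alpha}2+\frac\gamma L,\qquad r_n'=s_n-\frac{2\gamma}L.
\end{align*}
If $\alpha>2\gamma/L$, choose $\epsilon$ with $2\gamma/L\le(1-3\epsilon)\alpha$, and fix any large $n$. Starting from $[s_n-\alpha,s_n+\alpha]$, we can apply Lemma~\ref{lem:shooting} indefinitely with $s=s_n$. The resulting nested compact intervals have a common point $q_0$. For this point, $|q_{in}|\ge r_n'-2\alpha\ge|q_0|-4\alpha$ for all $i\ge1$.

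If $\alpha>4\gamma/L$, then $s_{n+1}-r_n'=\alpha/2+2\gamma/L\le(1-3\epsilon)\alpha$ for small $\epsilon$. We can then use flights of lengths $n,n+1,n+2,\dots$. Since $r_n'\to\infty$, the common point has an unbounded orbit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}, part ii)]
Let $L=1$, $m>2$, $\theta<\theta_m$ and $\epsilon=\frac1{20}$. Suppose that $I$ is $(k,r)$-admissible and that
\begin{align}\label{eq:invariant}
\sum_{j<k}\alpha_j^2\le15r^2.
\end{align}
We show that if $r$ exceeds a constant independent of $k$, then $I$ contains an $(l,r')$-admissible interval with $l>k$ and $r'>r$, for which (\ref{eq:invariant}) holds again. All $o(1)$ terms refer to $r\to\infty$ and are uniform in $k$.

Put $s_0=r+\alpha_k/5$, and let $l>k$ be the first index with $\Phi_l(s_0)\le0$. It exists because $t_j\to\infty$, and $l\ge k+2$ because $g(s_0)>\gamma$. By Lemma~\ref{lem:flight}.i),
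\begin{align*}
0\ge\Phi_l(s_0)\ge-\alpha_{l-1}\bigl(g(x_{l-1}(s_0))+\gamma\bigr)\ge-(1+o(1))\alpha_kg(s_0).
\end{align*}
By Lemma~\ref{lem:flight}.ii), $\Phi_l$ then has a zero $s\in[s_0,s_0+3\alpha_k/5]$. In particular, $|s-r|\le(1-3\epsilon)\alpha_k$. Lemma~\ref{lem:flight}.i) also gives $t_l-t_k\le3r$, so that
\begin{align}\label{eq:budget}
l\alpha_l^2\le\sum_{j<l}\alpha_j^2\le15r^2+3r\alpha_k\le16r^2.
\end{align}
This implies $\alpha_l\ge cr^{-2\theta/(1-2\theta)}$. The condition $\theta<\theta_m$ is equivalent to $2\theta/(1-2\theta)<m-2$, and hence $\alpha_ls^{m-2}\to\infty$ as $r\to\infty$. Therefore Lemma~\ref{lem:shooting} applies, and Lemma~\ref{lem:flight}.iv) gives
\begin{align*}
r'\ge s-\alpha_k/10\ge r+\alpha_k/10.
\end{align*}
Then $15r'^2\ge15r^2+3r\alpha_k$, and (\ref{eq:budget}) shows that (\ref{eq:invariant}) holds for $(l,r')$.

Condition (\ref{eq:invariant}) is trivial for $k=0$. We start with $[r-\alpha,r+\alpha]$ for a large $r$ and iterate. Since $\theta<\frac12$, we have $\sum_j\alpha_j^2=\infty$, so (\ref{eq:invariant}) forces the successive values of $r$ to tend to infinity. A common point of the nested intervals has an unbounded orbit.
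\end{proof}

\section{Auxiliary results}\label{app:auxiliary}
The first lemma is a standard type of minorization. We include the proof because the noise is degenerate and the velocity is bounded.

\begin{lemma}\label{lem:minorization}
Let $\alpha=1$, $\theta=0$ and let Assumption~\ref{ass:noise} hold. For any compact sets $B,E\subset\R^{2d}$, there are $J\ge1$ and $c>0$ such that, for every $z_0\in B$, the law of $z_J$ has a density which is at least $c$ on $E$.
\end{lemma}

\begin{proof}
Given $z_0=(p,q)$, the pair $(p_1,p_2)$ has a positive density that is jointly continuous in $(z_0,p_1,p_2)$. We have $q_2=q+\nabla\varphi(p_1)+\nabla\varphi(p_2)$, and $\nabla\varphi$ is a diffeomorphism from $\R^d$ onto the open unit ball. The two-step transition from $(p,q)$ to $(p',q')$ therefore has a density that is positive and continuous on the open set
\begin{align*}
O=\{(p,q,p',q'):|q'-\nabla\varphi(p')-q|<1\}.
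\end{align*}
For $(p,q)\in B$ and $(p',q')\in E$, put $u=q'-\nabla\varphi(p')-q$. Choose $n\ge2$ such that $|u|/n\le\frac12$ for all such pairs. Consider paths from $(p,q)$ to $(p',q')$ whose $i$th state lies within $\frac1{10}$ of $(0,q+iu/n)$ for $0<i<n$. Consecutive pairs of states on these paths are uniformly bounded, and the norm in the definition of $O$ is at most $\frac12+\frac3{10}$ for them. They thus lie in a fixed compact subset of $O$, on which the density is bounded below. Integrating over the intermediate states proves the claim with $J=2n$.
\end{proof}

The second lemma concerns the free flights (\ref{eq:flight}), in the notation of Section~\ref{app:shooting}.

\begin{lemma}\label{lem:flight}
Let $l>k$ and $G=g(s)$. Suppose that $\Phi_l(s)=0$, or that $\Phi_{l-1}(s)>0\ge\Phi_l(s)$. The following hold as $s\to\infty$, uniformly in $k$ and $l$.
\begin{enumerate}[label=\roman*)]
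\item $x_l(s)=s+O(1)$.
\item $0\le\Phi_j'(s')\le\Phi_l'(s')=(2+o(1))G$ for $k\le j\le l$ and $|s'-s|\le\alpha$.
\item If $\Phi_l(s)=0$, then $\Phi_j(s)\ge cG\min(t_j-t_k,t_l-t_j)$ for $k\le j\le l$.
\item If $\Phi_l(s)=0$, then $x_{l-1}(s)\ge s-o(1)\alpha_{l-1}-Cs^{2-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_j=x_j(s)$. Taylor's theorem gives points $\zeta_i\in[x_i,x_{i+1}]$ such that
\begin{align}\label{eq:flight_energy}
-\Phi_j(s)=F(x_j)-F(s)+\gamma(x_j+s)-\Theta_j,\qquad\Theta_j=\frac12\sum_{i=k}^{j-1}\alpha_i^2g'(\zeta_i).
\end{align}
By convexity, the $i$th Taylor remainder lies between $0$ and $\alpha(g(x_{i+1})-g(x_i))$. Hence $0\le\Theta_j\le\alpha(g(x_j)+G)$.

Since $\Phi_l(s)\le0$ and $g$ is increasing, we have $g(x_{l-1})\ge-\gamma$, so $x_l\ge-C$. The hypothesis also gives $|\Phi_l(s)|\le\alpha(g(x_l)+\gamma)$. From (\ref{eq:flight_energy}) we obtain
\begin{align*}
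|F(x_l)-F(s)|\le C\max(s,|x_l|)^{m-1}.
\end{align*}
Because $|u^m-v^m|\ge|u-v|\max(u,v)^{m-1}$ for $u,v\ge0$, this implies $\bigl||x_l|-s\bigr|\le C$. Together with $x_l\ge-C$, it proves i).

On an interval with endpoints $\pm s+O(1)$, the function $g'\ge0$ has total variation $O(s^{m-2})$. Every Riemann sum of $g'$ over such an interval with mesh at most $\alpha$ is therefore $2G+O(s^{m-2})=(2+o(1))G$. Since $\Phi_j'(s')=\sum_{i=k}^{j-1}\alpha_ig'(x_i(s'))$, this proves ii).

Now let $\Phi_l(s)=0$. The polygon through the points $(x_j,\Phi_j(s))$ is concave, since its slopes $-g(x_j)-\gamma$ decrease. It vanishes at $-s$ and at $x_l=s+O(1)$. At a node with $|x_j|\le\alpha$, (\ref{eq:flight_energy}) shows that its height is at least $F(s)-Cs\ge csG$. Concavity gives iii).

Finally, the Riemann sum estimate gives $\Theta_l\ge(1-o(1))\alpha_{l-1}G$. By i) and the mean value theorem, $F(x_l)-F(s)=(1+o(1))G\,(x_l-s)$. Inserting both into (\ref{eq:flight_energy}) with $j=l$, we find
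\begin{align*}
x_l-s\ge(1-o(1))\alpha_{l-1}-Cs^{2-m}.
\end{align*}
Since $x_{l-1}=x_l-\alpha_{l-1}$, this proves iv).
\end{proof}

\end{document}
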